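# The "False Penalty" Lagrangian Method for Linearly Constrained Nonconvex Composite Optimization: Counterexamples and a Short Corrected Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (arXiv:2306.11299) claims that a single-loop Lagrangian method with fixed parameters converges to KKT solutions of linearly constrained nonconvex composite problems, with iteration complexity $\mathcal O(1/\epsilon^2)$. We show that these claims are false, even for a linear program in one variable. They therefore have no proof at their stated strength. The error is an inequality on the iterates that is asserted without proof. From a single proximal gradient estimate, we derive what holds without that inequality and recover Kim's conclusions when it is assumed. We also prove a bound that needs no hypothesis on the iterates. For semialgebraic data satisfying a Slater or polyhedral condition, the same algorithm, with parameters chosen from $\epsilon$, finds an $\epsilon$-KKT solution in $\mathcal O(1/\epsilon^2)$ iterations.

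## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x)+h(x)\quad\text{s.t.}\quad Ax=b, \tag{1}$$

with $f$ continuously differentiable, $h$ proper, closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

Kim [7] proposed a primal-dual method for (1), recalled below as Algorithm 1. The main results of that paper, Theorems 2–4, make three claims under Assumptions 1–3 below:

- **(C1)** Every limit point of the iterates is a KKT solution.
- **(C2)** An $\epsilon$-KKT solution is reached in $\mathcal O(1/\epsilon^2)$ iterations.
- **(C3)** Under a Kurdyka–Łojasiewicz (KŁ) hypothesis, the whole sequence converges to a KKT solution.

**All three claims are false as stated.** Their proofs use the inequality

$$\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|\qquad(k\ge1), \tag{H}$$

where $\alpha$ is a parameter and $z_k$ is a fixed multiple of $Ax_k-b$. Section 3.3 of [7] asserts that (H) holds for some large $\alpha$, but it can fail for every $\alpha$. Our aim is to give short proofs of corrected statements.

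### 1.1. Related Work

For problem (1), Kong, Melo and Monteiro obtain the complexity $\mathcal O(\epsilon^{-3})$ with an accelerated penalty method [9]. Under Slater's condition they obtain $\mathcal O(\epsilon^{-5/2})$, up to logarithms [10]. Zhang and Luo [16] obtain $\mathcal O(\epsilon^{-2})$ with a single loop when $h$ is the indicator of a polyhedron. For a related composite model, Li, Deng, Hu and Cui [11] give a single-loop $\mathcal O(\epsilon^{-5/2})$ method. They also prove a worst-case lower bound $\Omega(\epsilon^{-3})$ for a family of unaccelerated methods. A variant of Kim's method with nonsummable dual steps appears in [8]. We know of no earlier correction of [7].

Our descent estimate and KŁ argument follow the standard pattern of [1, 2]. KŁ arguments with error terms appear in [4], on which [7] relies, and in [12]. Adding the tail of the errors to the potential is a device from this literature. The framework of Xu, Li and Pong [13, Theorem 3.1] covers geometric errors and could replace the direct argument in our Theorem 3, so we claim no new KŁ principle.

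Our last theorem uses Yomdin's argument for covering near-critical values [14, 15]. The closest complexity result we know is due to Josz [6], who proves an $o(1/k)$ rate for the gradient method on a fixed definable function. Length bounds for gradient flows in definable families are given in [3]. Here we need a discrete, nonsmooth bound that is uniform in the penalty parameter.

### 1.2. Contributions

- We disprove (C1)–(C3) by two examples. The second is a single instance on which every choice of parameters fails.
- We show that the stationarity parts of the claims hold without (H), and that (H) supplies feasibility (Theorems 1–3). One estimate, Lemma 2, replaces the four auxiliary relations, the three-block decomposition of the Lagrangian, and the separate subgradient bound in [7].
- We prove complexity bounds without (H) when the parameters depend on $\epsilon$ (Theorem 4). They range from $\mathcal O(\epsilon^{-4})$ under Kim's assumptions alone to $\mathcal O(\epsilon^{-2})$ for regular semialgebraic problems.

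### 1.3. Outline of the paper

Section 2 fixes the setting. Section 3 describes the method and gives the counterexamples. Section 4 proves the corrected results.

## 2. Preliminaries

Write $X=\operatorname{dom}h$, $D=\operatorname{diam}X$ and $\sigma=\|A\|$. The symbol $\partial$ denotes the limiting subdifferential. For a $C^1$ function $g$ we have $\partial(g+h)=\nabla g+\partial h$, where $\partial h$ is the convex subdifferential. The graph of $\partial h$ is closed.

**Definition 1 ($\epsilon$-KKT solution).** A point $x$ is an *$\epsilon$-KKT solution* of (1) if, for some $\lambda\in\mathbb R^m$,

$$\operatorname{dist}\big(0,\nabla f(x)+\partial h(x)+A^\top\lambda\big)\le\epsilon,\qquad\|Ax-b\|\le\epsilon.$$

When $\epsilon=0$, it is a *KKT solution*.

The following assumptions, which are those of [7], are in force throughout.

**Assumption 1.** Problem (1) has a KKT solution.

**Assumption 2.** The gradient $\nabla f$ is $L_f$-Lipschitz on $X$, with $L_f>0$.

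**Assumption 3.** The set $X$ is compact.

## 3. Proximal-Perturbed Lagrangian Method

### 3.1. Proximal-Perturbed Lagrangian

Let $\alpha>0$, $\beta\in(0,1)$ and $\rho=\alpha/(1+\alpha\beta)$. Thus $1/\rho=1/\alpha+\beta$, and $\rho<1/\beta$ however large $\alpha$ is. For $\mathbf w=(x,z,\lambda,\mu)$, Kim's Lagrangian is

$$\mathcal L_\beta(\mathbf w)=f(x)+h(x)+\langle\lambda,Ax-b-z\rangle+\langle\mu,z\rangle+\frac\alpha2\|z\|^2-\frac\beta2\|\lambda-\mu\|^2.$$

We work mainly with the classical augmented Lagrangian with multiplier $\nu\in\mathbb R^m$:

$$\Phi_\nu=g_\nu+h,\qquad g_\nu(x)=f(x)+\langle\nu,Ax-b\rangle+\frac\rho2\|Ax-b\|^2.$$

### 3.2. Algorithm

**Algorithm 1** ([7]). Choose $\mathbf w_0$, $\delta_0\in(0,1]$, $r\in(0,1)$ and $\eta>0$ with

$$\eta\,(L_f+2\rho\sigma^2)\le1. \tag{2}$$

Set $\delta_k=\delta_0r^k$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
x_{k+1}&=\operatorname{prox}_{\eta h}\big(x_k-\eta(\nabla f(x_k)+A^\top\lambda_k)\big),\\
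\mu_{k+1}&=\mu_k+\delta_k\frac{\lambda_k-\mu_k}{1+\|\lambda_k-\mu_k\|^2},\\
\lambda_{k+1}&=\mu_{k+1}+\rho(Ax_{k+1}-b),\\
z_{k+1}&=(\lambda_{k+1}-\mu_{k+1})/\alpha.
\end{aligned}
$$

Kim requires $\alpha\gg1$, $r>0.9$ and $\eta\big(L_f+(2+\frac1{1+\alpha\beta})\rho\sigma^2\big)<1$. All such choices are included above.

For $k\ge1$, define

$$
\begin{aligned}
p_k&=Ax_k-b,\\
u_k&=(x_{k-1}-x_k)/\eta-\nabla f(x_{k-1})-A^\top\lambda_{k-1},\\
v_k&=\nabla f(x_k)+u_k+A^\top\lambda_k.
\end{aligned}
$$

Optimality of the proximal step gives $u_k\in\partial h(x_k)$. Hence $x_k$ is an $\epsilon$-KKT solution whenever $\|v_k\|\le\epsilon$ and $\|p_k\|\le\epsilon$. The residual and stopping index used in [7] are

$$\mathbf d_k=(v_k,0,0,p_k),\qquad T(\epsilon)=\inf\{k\ge0:\|\mathbf d_{k+1}\|\le\epsilon\}.$$

**Lemma 1.** *Let $R=\delta_0/(2(1-r))$. Then*

$$\|\mu_{k+1}-\mu_k\|\le\delta_k/2,\qquad\|\mu_j-\mu_k\|\le Rr^k\quad(j\ge k\ge0).$$

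*In particular, $\mu_k$ converges to some $\bar\mu$, and $\{\mathbf w_k\}$ is bounded. For $k\ge1$,*

$$\mathcal L_\beta(\mathbf w_k)=\Phi_{\mu_k}(x_k),\qquad\mathbf d_k\in\partial\mathcal L_\beta(\mathbf w_k).$$

*Proof.* The bounds follow from $t/(1+t^2)\le1/2$ and summation. For $k\ge1$ we have

$$x_k\in X,\qquad\lambda_k=\mu_k+\rho p_k,\qquad z_k=\rho p_k/\alpha, \tag{3}$$

which gives boundedness. For the last two statements, substitute (3) into $\mathcal L_\beta$ and its partial derivatives, and use $1/\rho=1/\alpha+\beta$. ∎

### 3.3. False Penalization Does Not Enforce Feasibility

By Lemma 1, $\mu_k$ travels at most the distance $R$, whatever the objective is. The method must therefore fail when the true multiplier is large.

**Proposition 1.** *Fix $\beta,\delta_0,r$ and put $M=R+1/\beta+1$. Consider*

$$\min_{x\in[-1,1]}\ -Mx\quad\text{s.t.}\quad x=0,$$

*with $h$ the indicator of $[-1,1]$. Let $x_0\in[-1,1]$ and $z_0=\lambda_0=\mu_0=0$. For every $\alpha$ and $\eta$, Algorithm 1 gives $x_k=1$ for all $k\ge(1-x_0)/\eta$.*

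*Proof.* Lemma 1 and (3) give $\lambda_k\le R+\rho\le M-1$. Hence

$$x_{k+1}=\min\{1,\,x_k+\eta(M-\lambda_k)\}\ge\min\{1,\,x_k+\eta\}.\qquad∎$$

This problem satisfies Assumptions 1–3, with KKT pair $(0,M)$. Its data are semialgebraic, so $f$, $f+h$ and $\mathcal L_\beta$ are KŁ functions [2]. Slater's condition holds and $A$ is surjective. Yet the limit is infeasible, and if $x_0=1$ then no iterate is an $\epsilon$-KKT solution for any $\epsilon<1$. This disproves (C1)–(C3).

Moreover, $z_k$ is eventually a nonzero constant, so (H) fails for every $\alpha$. The next example shows that adapting $\beta$ or $r$ to the problem does not restore the claims.

**Proposition 2.** *Write $x=(\xi,\theta,\omega)$. Let $f(x)=-\xi\omega$, let the constraint be $\theta=0$, and let $h$ be the indicator of*

$$X=\{(\xi,\theta):\xi\ge0,\ \xi^2\le\theta\le1\}\times[0,1].$$

*Assumptions 1–3 hold. Start from any $x_0\in X$ with $\omega_0=1$. For all parameters and initial multipliers, no limit point of $\{x_k\}$ is a KKT solution, and $T(\epsilon)=\infty$ for all sufficiently small $\epsilon$.*

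*Proof.* The origin is a KKT solution because $\nabla f(0)=0$. The other assumptions are clear.

Since $X$ is a product and $\partial f/\partial\omega=-\xi\le0$ on $X$, we have $\omega_k=1$ for all $k$. The only feasible point with $\omega=1$ is $(0,0,1)$. If it were a KKT solution with multiplier $\lambda$, testing against $(\xi,\xi^2,1)\in X$ would give $-\xi+\lambda\xi^2\ge0$ for all $\xi\in[0,1]$. This is impossible, so no limit point is a KKT solution.

If $\inf_k\|\mathbf d_k\|$ were zero, boundedness of $\{\mathbf w_k\}$ and closedness of $\partial h$ would produce a KKT solution with $\omega=1$. The infimum is therefore positive. ∎

**Remark 1.** The argument about limit points never uses the multiplier updates. No change to those updates, such as making $\delta_k$ nonsummable, can yield (C1) or (C3) under Assumptions 1–3.

## 4. Convergence Analysis

Set

$$s_k=\|x_{k+1}-x_k\|,\qquad L=L_f+\rho\sigma^2,\qquad\kappa=L+1/\eta.$$

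Each $\nabla g_\nu$ is $L$-Lipschitz on $X$, and $\kappa\le2/\eta$ by (2).

### 4.1. Key Properties of Algorithm 1

For any $\nu$, the $x$-update is a proximal gradient step on $\Phi_\nu$ with gradient error $A^\top(\mu_k-\nu)$. This gives the one estimate on which the analysis rests.

**Lemma 2 (One-step estimate).** *For all $k\ge1$ and $\nu\in\mathbb R^m$,*

$$\Phi_\nu(x_{k+1})\le\Phi_\nu(x_k)-\frac{s_k^2}{2\eta}+\frac{\|\nu-\mu_k\|^2}{2\rho}, \tag{4}$$

$$\|\nabla g_\nu(x_{k+1})+u_{k+1}\|\le\kappa s_k+\sigma\|\nu-\mu_k\|. \tag{5}$$

*Proof.* By (3) and the definition of $u_{k+1}$,

$$\nabla g_\nu(x_k)+u_{k+1}=(x_k-x_{k+1})/\eta+A^\top(\nu-\mu_k).$$

Lipschitz continuity of $\nabla g_\nu$ gives (5). The descent lemma for $g_\nu$ and the subgradient inequality for $h$ give

$$
\begin{aligned}
\Phi_\nu(x_{k+1})-\Phi_\nu(x_k)
&\le\langle\nabla g_\nu(x_k)+u_{k+1},\,x_{k+1}-x_k\rangle+\tfrac L2s_k^2\\
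&\le-\big(\tfrac1\eta-\tfrac L2\big)s_k^2+\sigma s_k\|\nu-\mu_k\|.
\end{aligned}
$$

The last term is at most $\frac{\rho\sigma^2}2s_k^2+\frac1{2\rho}\|\nu-\mu_k\|^2$. Now (2) gives (4). ∎

Take $\nu=\mu_{k+1}$. The vector in (5) is then $v_{k+1}$, and

$$\Phi_{\mu_{k+1}}(x_k)-\Phi_{\mu_k}(x_k)=\frac{\delta_k}{\rho}\cdot\frac{\|\rho p_k\|^2}{1+\|\rho p_k\|^2}\le\frac{\delta_k}\rho.$$

With $\widehat\delta_k=\delta_k/\rho+\delta_k^2/(8\rho)$, Lemmas 1 and 2 therefore yield

$$\mathcal L_\beta(\mathbf w_{k+1})\le\mathcal L_\beta(\mathbf w_k)-\frac{s_k^2}{2\eta}+\widehat\delta_k,\qquad\|v_{k+1}\|\le\kappa s_k+\frac{\sigma\delta_k}2. \tag{6}$$

The sequence $\mathcal L_\beta(\mathbf w_k)+\sum_{j\ge k}\widehat\delta_j$ is nonincreasing. It is bounded below because $\{\mathbf w_k\}$ is bounded and $\mathcal L_\beta$ is proper and closed. Its total decrease

$$\Delta=\mathcal L_\beta(\mathbf w_1)-\lim_k\mathcal L_\beta(\mathbf w_k)+\sum_{k\ge1}\widehat\delta_k$$

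is thus finite, and (6) gives

$$\sum_{k\ge1}s_k^2\le2\eta\Delta,\qquad\sum_{k\ge1}\|v_{k+1}\|^2\le K:=4\eta\kappa^2\Delta+\frac{\sigma^2}2\sum_{k\ge1}\delta_k^2. \tag{7}$$

None of this uses (H). If (H) holds, then (3) also gives

$$\|p_{k+1}\|\le\alpha\|p_{k+1}-p_k\|\le\alpha\sigma s_k. \tag{8}$$

### 4.2. Main Results

**Theorem 1 (Subsequence convergence).** *Every limit point $(\bar x,\bar z,\bar\lambda,\bar\mu)$ of $\{\mathbf w_k\}$ satisfies*

$$0\in\nabla f(\bar x)+\partial h(\bar x)+A^\top\bar\lambda,\qquad A\bar x-b=(\bar\lambda-\bar\mu)/\rho.$$

*All limit points are KKT solutions if and only if $p_k\to0$. This is the case under (H).*

*Proof.* By (7), $v_k\to0$. Along a convergent subsequence, $u_k\to-\nabla f(\bar x)-A^\top\bar\lambda$, and closedness of $\partial h$ gives the inclusion. The equation follows from (3), and the equivalence follows from boundedness. Under (H), (7) and (8) give $p_k\to0$. ∎

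**Theorem 2 (Iteration complexity).** *At most $K/\epsilon^2$ indices $k\ge1$ satisfy $\|v_{k+1}\|>\epsilon$. Under (H),*

$$T(\epsilon)\le1+\frac{K+\alpha(1+\alpha\beta)\Delta}{\epsilon^2}.$$

*Proof.* The first statement follows from (7). Under (H), inequalities (8), (7) and (2) give

$$\sum_{k\ge1}\|p_{k+1}\|^2\le2\eta\sigma^2\alpha^2\Delta\le\alpha^2\Delta/\rho=\alpha(1+\alpha\beta)\Delta.$$

Each $k$ with $1\le k<T(\epsilon)$ contributes more than $\epsilon^2$ to $\sum_{k\ge1}(\|v_{k+1}\|^2+\|p_{k+1}\|^2)$. ∎

The constants of [7] satisfy $1/c_1\ge2\max\{\eta,\alpha\}$ and $c_2=\max\{\kappa,1+\alpha\beta\}$. Our numerator is therefore at most $\frac{5c_2^2}{2c_1}\Delta+\frac{\sigma^2}2\sum_{k\ge1}\delta_k^2$, which is no larger than the one derived in the proof of [7, Theorem 3].

For convergence of the whole sequence we need the KŁ property.

**Definition 2 (KŁ function).** A *desingularizer* is a continuous concave function $\varphi:[0,\zeta)\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ on $(0,\zeta)$ with $\varphi'>0$. A proper closed function $\Psi$ is a *KŁ function* if each $\bar y$ with $\partial\Psi(\bar y)\ne\emptyset$ admits a desingularizer such that

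$$\varphi'\big(\Psi(y)-\Psi(\bar y)\big)\operatorname{dist}(0,\partial\Psi(y))\ge1 \tag{9}$$

for all $y$ near $\bar y$ with $0<\Psi(y)-\Psi(\bar y)<\zeta$.

If $\Psi$ is constant on a compact set $\Omega$ of such points $\bar y$, then one desingularizer serves on a whole neighborhood of $\Omega$ [2, Lemma 6].

**Theorem 3 (Global convergence).** *Suppose that either*

*(a) $\mathcal L_\beta$ is a KŁ function and (H) holds, or*

*(b) $\Phi_{\bar\mu}$ is a KŁ function.*

*Then $\{\mathbf w_k\}$ has finite length and converges. Its limit satisfies the relations of Theorem 1, and it is a KKT solution under (H).*

The statement of [7, Theorem 4] places the KŁ hypothesis on $f$, whereas its proof invokes it for $\mathcal L_\beta$. Case (a) adopts the hypothesis used in that proof. Case (b) holds whenever $f$ and $h$ are semialgebraic.

*Proof.* Take $(\Psi,y_k)=(\mathcal L_\beta,\mathbf w_k)$ in case (a), and $(\Psi,y_k)=(\Phi_{\bar\mu},x_k)$ in case (b). There is a constant $C>0$ such that, for $k\ge1$,

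$$\Psi(y_{k+1})\le\Psi(y_k)-\frac{s_k^2}{2\eta}+Cr^k,\qquad\operatorname{dist}(0,\partial\Psi(y_{k+1}))\le C(s_k+r^k).$$

In case (a) this follows from Lemma 1, (6) and (8). In case (b) it follows from Lemmas 1 and 2 with $\nu=\bar\mu$.

Put $q_k=Cr^k/(1-r)$ and $E_k=\frac12(\Psi(y_k)+q_k)$. Then

$$s_k^2\le4\eta(E_k-E_{k+1}).$$

The sequence $E_k$ is bounded below. After subtracting a constant from $\Psi$, we may assume that $E_k\downarrow0$, so $\Psi(y_k)\to0$.

The vectors $u_k$ are bounded by (7), and $h(x_k)\le h(\bar x)+\langle u_k,x_k-\bar x\rangle$ for every $\bar x\in X$. With lower semicontinuity, this shows that $h(x_k)\to h(\bar x)$ along any subsequence converging to $\bar x$. Hence $\Psi=0$ on the compact set $\Omega$ of limit points of $\{y_k\}$. By Theorem 1, $\partial\Psi$ is nonempty on $\Omega$. So (9) holds at $y_k$, with a single $\varphi$, whenever $k$ is large and $\Psi(y_k)>0$.

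Fix a large $k$ and write $\Gamma_k=\varphi(E_k)-\varphi(E_{k+1})\ge0$. If $\Psi(y_k)\le q_k$, then $E_k\le q_k$ and $s_k\le2\sqrt{\eta q_k}$. Otherwise $0<E_k<\Psi(y_k)$, and concavity together with (9) gives

$$\Gamma_k\ge\varphi'(E_k)(E_k-E_{k+1})\ge\varphi'(\Psi(y_k))\frac{s_k^2}{4\eta}\ge\frac{s_k^2}{4\eta C(s_{k-1}+r^{k-1})}.$$

By the arithmetic-geometric mean inequality, in both cases

$$s_k\le\tfrac12s_{k-1}+\tfrac12r^{k-1}+2\eta C\,\Gamma_k+2\sqrt{\eta q_k}.$$

The last three terms are summable, so $\sum_ks_k<\infty$. Lemma 1 and (3) now show that $\{\mathbf w_k\}$ has finite length. Theorem 1 identifies the limit. ∎

### 4.3. Complexity Without Hypothesis (H)

Hypothesis (H) is a condition on the trajectory. To obtain guarantees from the problem data alone, we let $\rho$ depend on $\epsilon$. Fix $\mu_0$, $\delta_0$ and $r$. Given $\rho>1$, choose

$$\alpha>\rho,\qquad\beta=\frac1\rho-\frac1\alpha,\qquad\eta=\frac\gamma\rho,\quad\text{where }\gamma=\frac1{L_f+3\sigma^2}. \tag{10}$$

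This step size satisfies both (2) and Kim's condition. In this subsection, constants depend only on the problem data and on $\mu_0,\delta_0,r$. The following assumption is used only where stated.

**Assumption 4 (Regularity).** Either (i) $A\hat x=b$ for some $\hat x$ in the relative interior of $X$, or (ii) $X$ is a polyhedron and $h$ is Lipschitz on $X$.

The first lemma is a standard penalty estimate.

**Lemma 3 (Feasibility).** *There is a constant $B\ge1$ such that $\|v_k\|\le1$ implies $\rho\|p_k\|^2\le B$. Under Assumption 4, $B$ can be chosen so that it also implies $\rho\|p_k\|\le B$.*

*Proof.* If $\|v_k\|\le1$, then

$$\|u_k+\rho A^\top p_k\|\le G:=1+\max_X\|\nabla f\|+\sigma(\|\mu_0\|+R).$$

The subgradient inequality gives, for every $y\in X$,

$$\rho\langle p_k,A(x_k-y)\rangle\le h(y)-h(x_k)+G\|y-x_k\|. \tag{11}$$

For feasible $y$, the left side equals $\rho\|p_k\|^2$. Fixing one such $y$ gives the first bound.

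Under (ii), Hoffman's error bound [5] gives a constant $H$ such that every $x\in X$ is within $H\|Ax-b\|$ of a feasible point of $X$. Take $y$ to be such a point for $x_k$. If $L_h$ is the Lipschitz constant of $h$, then (11) gives $\rho\|p_k\|\le(L_h+G)H$.

Under (i), $h$ is bounded above on a neighborhood $U$ of $\hat x$ in $\operatorname{aff}X$. The vector $p_k$ lies in the subspace $A(\operatorname{aff}X-\hat x)$. The set $AU-b$ contains a closed ball of this subspace, centered at $0$ and of some radius $a>0$. If $p_k\ne0$, choose $y\in U$ with $Ay-b=-ap_k/\|p_k\|$. Then (11) gives

$$a\rho\|p_k\|\le\sup_Uh-\min_Xh+GD.\qquad∎$$

We also use a classical fact from real algebraic geometry [15, Chapter 4].

**Fact.** *Let $\{S_\pi\}$ be subsets of a fixed ball of $\mathbb R^n$ such that $\{(x,\pi):x\in S_\pi\}$ is semialgebraic. There are $N$ and $\Lambda$, independent of $\pi$, such that each $S_\pi$ has at most $N$ connected components, and any two points of one component are joined in $S_\pi$ by a path of length at most $\Lambda$.*

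**Lemma 4 (Near-critical values).** *For $t>0$, let*

$$S=\{x\in X:\operatorname{dist}(0,\partial\Phi_\nu(x))\le t\}.$$

*Then $\Phi_\nu(S)$ lies in an interval of length $tD+L_fD^2/2$. If $f$ and $h$ are semialgebraic, it lies in a union of $N$ intervals of length $\Lambda t$, with $N$ and $\Lambda$ independent of $(\nu,\rho,t)$.*

*Proof.* The function $\Phi_\nu-f$ is convex. Its subgradient inequality and Assumption 2, applied at both $x$ and $y$, give

$$|\Phi_\nu(x)-\Phi_\nu(y)|\le t\|x-y\|+\tfrac{L_f}2\|x-y\|^2\qquad(x,y\in S). \tag{12}$$

This proves the first statement.

For semialgebraic data, the Tarski–Seidenberg theorem shows that the sets $S$ form a semialgebraic family with parameter $\pi=(\nu,\rho,t)$. By the Fact, two points of one component are joined by a path in $S$ of length at most $\Lambda$. Sum (12) over a partition of this path and let the mesh tend to zero. The quadratic terms vanish in the limit, so $\Phi_\nu$ varies by at most $\Lambda t$ on each component. ∎

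**Theorem 4 (Iteration complexity without (H)).** *Let $\epsilon\in(0,1)$. Run Algorithm 1 with parameters (10) from any $(x_0,z_0,\lambda_0)$. It produces an $\epsilon$-KKT solution within the following number of iterations.*

| Hypotheses | Choice of $\rho$ | General $f,h$ | Semialgebraic $f,h$ |
|---|---|---|---|
| Assumptions 1–3 | $B/\epsilon^2$ | $\mathcal O(\epsilon^{-4})$ | $\mathcal O(\epsilon^{-3})$ |
| Assumptions 1–4 | $B/\epsilon$ | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-2})$ |

*Proof.* By Lemma 3 and the choice of $\rho$, any iterate with $\|v_k\|\le\epsilon$ is an $\epsilon$-KKT solution. We show that one occurs within $\mathcal O(\rho/\epsilon^2)$ iterations in general, and within $\mathcal O(\rho/\epsilon)$ iterations for semialgebraic data.

Let $k_0\ge1$ be the first index with $Rr^{k_0}\le\sqrt\gamma\,\epsilon/8$. Then $k_0=\mathcal O(1+\log(1/\epsilon))$. For $k\ge k_0$ and $\nu\in\{\mu_{k+1},\bar\mu\}$, Lemma 1 bounds the errors in Lemma 2:

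$$\sigma\|\nu-\mu_k\|\le\frac\epsilon8,\qquad\frac{\|\nu-\mu_k\|^2}{2\rho}\le\frac{\eta\epsilon^2}{128}.$$

Suppose that $\|v_{k+1}\|>\epsilon$ for all $k_0\le k<k_1$. Put $t_k=s_k/\eta$ and $F=\Phi_{\bar\mu}$. For these $k$, inequality (5) with $\nu=\mu_{k+1}$ gives $\epsilon<2t_k+\epsilon/8$, so $t_k>\epsilon/4$. Lemma 2 with $\nu=\bar\mu$ then gives

$$F(x_{k+1})\le F(x_k)-\tfrac\eta4t_k^2,\qquad\operatorname{dist}(0,\partial F(x_{k+1}))\le3t_k. \tag{13}$$

For $t>0$, let $J(t)$ be the set of indices $k_0\le k<k_1$ with $t<t_k\le2t$. By (13), the values $F(x_{k+1})$ for $k\in J(t)$ are at least $\eta t^2/4$ apart. An interval of length $\ell$ therefore contains at most $1+4\ell/(\eta t^2)$ of them.

Again by (13), these values lie in the intervals of Lemma 4 at level $6t$. If $J(t)$ is nonempty, then $1\le D/(\eta t)$, because $s_k\le D$. Hence

$$|J(t)|\le\frac{25D}{\eta t}+\frac{2L_fD^2}{\eta t^2}$$

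in general, and

$$|J(t)|\le\frac{N(D+24\Lambda)}{\eta t}$$

for semialgebraic data.

The sets $J(2^j\epsilon/4)$, $j\ge0$, cover all indices $k_0\le k<k_1$. Summing the geometric series and using $\eta=\gamma/\rho$ gives $k_1-k_0=\mathcal O(\rho/\epsilon^2)$ and $k_1-k_0=\mathcal O(\rho/\epsilon)$, respectively. ∎

**Remark 2.** The $\mathcal O(\epsilon^{-2})$ case includes every feasible quadratic program with box and equality constraints, which is the class tested in [7]. One need not know $B$, since $\rho=1/\epsilon$ gives a $B\epsilon$-KKT solution with the same order of complexity. The constants $N$ and $\Lambda$ depend on the dimension and the algebraic description of the data, and may be very large. The bound is therefore not dimension-free, unlike the worst-case bounds in [11].

**Remark 3.** With $\mu_0,\delta_0,r$ fixed, semialgebraicity alone does not give $T(\epsilon)=\mathcal O(\epsilon^{-2})$ for any tuning of $\alpha,\beta,\eta$. To see this, add a variable $\chi\in[-1,1]$ and a term $\chi^4/4$ to the problem of Proposition 2. Start at $(0,0,1,1)$, and suppose that $\|\mathbf d_k\|\le\epsilon\le1/16$.

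Then $\theta_k\le\epsilon$ and $\xi_k\le\sqrt\epsilon$. Testing $u_k\in\partial h(x_k)$ against $(2\sqrt\epsilon,4\epsilon,1,\chi_k)$ gives $4\epsilon\lambda_k\ge\sqrt\epsilon-\epsilon$. Since $\lambda_k\le|\mu_0|+R+\rho\epsilon$, we get $\rho=\Omega(\epsilon^{-3/2})$ as $\epsilon\to0$.

Next, $\chi_{j+1}=\chi_j-\eta\chi_j^3$ with $\eta\le1/3$. Using $(1-a)^{-2}\le1+4a$ on $[0,1/3]$, we obtain $\chi_k^{-2}\le1+4\eta k$. The last coordinate of $v_k$ is $\chi_k^3$, so $\eta k=\Omega(\epsilon^{-2/3})$. Finally, $\eta\le1/(2\rho)$ gives $k=\Omega(\epsilon^{-13/6})$.

## 5. Conclusions

The false penalty method is a proximal gradient method on one fixed augmented Lagrangian, with geometrically decaying errors. This gives short proofs of its stationarity and finite-length properties. It also explains why its limits can be infeasible, so that the main theorems of [7] fail as stated. Their conclusions hold under (H), with the KŁ hypothesis placed on $\mathcal L_\beta$. Without (H), the order $\mathcal O(1/\epsilon^2)$ is recovered for regular semialgebraic problems by taking $\rho$ proportional to $1/\epsilon$.
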